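# Conjugate Points in Nonlinear Optimal Control without Second Derivatives

Claude

*Autonomous unpublished manuscript*

## Foreword

The Jacobi theory of Frankowska and Caroff for the Bolza problem with a free end point requires a twice differentiable Hamiltonian. In this paper the Hamiltonian has only a Lipschitz gradient near the extremal, apart from finitely many transversal switchings, and the final cost may be merely $C^{1,1}$. Conjugate points are defined through nonlinear Jacobi systems. Their absence implies a strong local minimum with quadratic growth in $W^{1,1}$. Under a Lipschitz and semiconcavity condition on the data in the state variable, it is also necessary for quadratic growth, even in the weak sense. Strict convexity, controllability and strict complementarity are not assumed.

**Key Words:** Bolza problem, conjugate point, nonlinear Jacobi system, Riccati equation, quadratic growth, control constraints, value function.

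**AMS Subject Classification:** 49K15, 49J52, 49L20

## 1 Introduction

The Hamilton-Jacobi equation

$$-V_t+H(t,x,-V_x)=0,\qquad V(T,\cdot)=\varphi,\qquad H(t,x,p)=\sup_{u\in U}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big)$$

describes the value function of the Bolza problem

$$\text{minimize }\ \Phi(x,u)=\int_{t_0}^TL(t,x,u)\,dt+\varphi(x(T)),\qquad x'=f(t,x,u),\quad u(t)\in U,\quad x(t_0)=x_0. \tag{P}$$

Its characteristics $(\bar x,\bar p)$ are the extremals of (P). To decide whether one of them is locally optimal, Frankowska and Caroff [10] solve along it the Riccati equation

$$P'+H_{px}P+PH_{xp}+PH_{pp}P+H_{xx}=0,\qquad P(T)=-\varphi''(\bar x(T)). \tag{1}$$

If $P$ exists on $[t_0,T]$, then $\bar x$ is a strong local minimum, that is, a local minimum for the uniform norm [10, Theorem 3.5]. If $P$ blows up at some $t_c>t_0$, then $\bar x$ is not a weak local minimum, that is, not a local minimum for $\|x'-\bar x'\|_{L^1}$ [10, Theorem 3.7]. The first theorem needs $H(t,\cdot,\cdot)$ and $\varphi$ to be $C^2$. The second also needs Lipschitz second derivatives and strict convexity of $H$ in $p$.

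Control constraints destroy these properties. For $x'=u\ge0$ and $L=u^2/2$, the Hamiltonian $p_+^2/2$ is neither $C^2$ nor strictly convex. At a jump of the control, $H$ is usually not even differentiable.

Several theories address this difficulty.

- Quadratic growth can be characterized by positivity of a second order form on an infinite dimensional critical cone [4, 8, 14]. It then remains to test this positivity, which is the purpose of a Jacobi theory.
- Riccati inequalities give sufficient conditions under control constraints [13] and for Hamiltonians with a Lipschitz gradient [19]. They rest on quadratic verification functions, which need not exist at a minimum with quadratic growth (Example 2 below).
- Dmitruk [9] obtained Jacobi conditions for finitely many end point inequalities. The generalized conjugate points of [12, 18] allow control constraints and yield necessary conditions.
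- Linear Jacobi and Riccati equations with jumps handle simple switchings [2, 15], and [16] gives sufficient conditions for one double switching. The closest recent work is by Agrachev and Motta [1]. They prove a necessary condition and a sufficient condition, with fixed end points, for smooth arcs satisfying the strong Legendre condition and joined at simple switchings.

We abandon the linearity of the Jacobi equation. Suppose that $H$ has a Lipschitz gradient in $(x,p)$ and that $\varphi\in C^{1,1}$. Suppose also, for the moment, that their second order Taylor remainders along the extremal have one-sided directional limits $K(t,w,q)$ and $\psi(w)$. We call $t$ conjugate if the system

$$w'=K_q(\tau,w,q),\qquad -q'=K_w(\tau,w,q),\qquad -q(T)=\nabla\psi(w(T)),\qquad w(t)=0 \tag{2}$$

has a solution with $w\not\equiv0$ on $[t,T]$. The main result, Theorem 3.1, states that the absence of conjugate points in $[t_0,T]$ gives a strong local minimum with quadratic growth. The converse holds under a condition $\mathbf H_4$ on $f$ and $L$ which is weaker than the one in [10, Theorem 3.7].

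The theorem does not require the directional limits to exist. In general one uses all limits along sequences, and counts only solutions of (2) with nonpositive action. Finitely many transversal switchings, of any multiplicity, are also allowed. Together with Theorem 3.2, this contains both theorems of [10], strict convexity being understood as $H_{pp}>0$.

We do not treat singular arcs or infinitely many switchings, and we do not characterize minima without quadratic growth. End point constraints enter only through Corollary 3.6.

Several tools are borrowed. Limits of second order difference quotients come from variational analysis [17], and weak limits of time dependent equations from [3]. Stretching time at a jump is customary in impulsive control [5]. Continuation in the length of the interval is the classical argument of [9, 11].

Section 2 studies the nonlinear Jacobi systems and a substitute for the solution of (1). Section 3 proves the optimality conditions. Section 4 gives a second order expansion of the value function.

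## 2 Nonlinear Jacobi Systems and Conjugate Points

Fix an absolutely continuous $\bar z=(\bar x,\bar p):[t_0,T]\to\mathbf R^{2n}$. We write $\nabla$ for the gradient in $z=(x,p)$, $\xi=(w,q)$ for increments of $z$, and $\|\cdot\|$ for the supremum norm. The positive constants $c,C$ may change from line to line. Set

$$\tilde\varphi(y)=\varphi(\bar x(T)+y)-\varphi(\bar x(T))+\langle\bar p(T),y\rangle .$$

The following hypotheses are in force throughout this section.

**H₁)** There are $r>0$, $k\in L^1(t_0,T)$, a finite set $S\subset[t_0,T]$ and a function $H_0(t,z)$, defined for $|z-\bar z(t)|\le r$ and measurable in $t$, such that:

- $\nabla H_0(t,\cdot)$ is $k(t)$-Lipschitz and $(-\bar p',\bar x')=\nabla H_0(t,\bar z)$ for almost every $t$;
- $H=H_0$ near $(t,\bar z(t))$ for every $t\notin S$.

**H₂)** For $s\in S$, near $(s,\bar z(s))$, the function $H$ is the maximum of finitely many $C^1$ functions $H_j(t,z)$, $j\geq1$, all equal at that point. On each side of $s$, $H_0$ coincides there with one of them, and each of the others satisfies $(H_0-H_j)(t,\bar z(t))\ge c|t-s|$.

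**H₃)** Near $0$, the function $\tilde\varphi-C|\cdot|^2$ is concave and $\tilde\varphi(y)\ge-C|y|^2$.

Hypothesis $\mathbf H_3$ implies $|\tilde\varphi(y)|\le C|y|^2$ near $0$. It holds if $\varphi\in C^{1,1}$ and $\bar p(T)=-\nabla\varphi(\bar x(T))$. If $S=\emptyset$, then $\mathbf H_2$ is void and $\mathbf H_1$ is a local form of condition (9) of [10]. The reader may keep this case in mind at first.

Define

$$N(t,\xi)=H_0(t,\bar z+\xi)-H_0(t,\bar z)-\langle\nabla H_0(t,\bar z),\xi\rangle,\qquad D(t,\xi)=(H-H_0)(t,\bar z+\xi),\qquad \tilde H=N+D .$$

The function $\tilde H$ is convex in $q$. After decreasing $r$, we have for $|\xi|\le r$

$$|N(t,\xi)|\le\tfrac12k(t)|\xi|^2,\qquad 0\le D(t,\xi)\le\big(C|\xi|-c\,\mathrm{dist}(t,S)\big)_+ , \tag{3}$$

with $D=0$ if $S=\emptyset$. Hence

$$\int_{t_0}^T\max_{|\xi|\le\varepsilon}|\tilde H(t,\xi)|\,dt\le C\varepsilon^2\qquad(0<\varepsilon\le r). \tag{4}$$

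**Definition 2.1** *A pair $(K,\psi)$, with $K(t,\xi)$ measurable in $t$ and continuous in $\xi$, is* tangent *if for some $\varepsilon_\nu\to0+$*

$$\varepsilon_\nu^{-2}N(\cdot,\varepsilon_\nu\xi)\rightharpoonup K(\cdot,\xi)\ \text{ weakly in }L^1\text{ for each }\xi,\qquad \varepsilon_\nu^{-2}\tilde\varphi(\varepsilon_\nu\,\cdot)\to\psi\ \text{ locally uniformly.}$$

**Lemma 2.2** *Every sequence $\varepsilon_\nu\to0+$ has a subsequence defining a tangent pair. The set of tangent pairs is sequentially compact for the above convergence. For $\lambda>0$ it is invariant under*

$$(K,\psi)\mapsto\big(\lambda^2K(t,\cdot/\lambda),\ \lambda^2\psi(\cdot/\lambda)\big). \tag{5}$$

*For almost every $t$, $K(t,\cdot)$ is convex in $q$, has a $k(t)$-Lipschitz gradient, and vanishes at $0$ with its gradient. Moreover $\psi-C|\cdot|^2$ is concave and $|\psi(y)|\le C|y|^2$.*

**Proof —** On the ball of radius $R$, the rescaled functions $N$ are $Rk(t)$-Lipschitz and vanish at $0$. Apply the Dunford-Pettis theorem at rational $\xi$, take a diagonal subsequence, and extend by continuity. The rescaled functions $\tilde\varphi$ are uniformly semiconcave and locally bounded, so Ascoli's theorem applies to them.

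Convexity of $\frac k2|\xi|^2\pm K$, convexity in $q$, and $|K|\le\frac k2|\xi|^2$ are linear inequalities between values, so weak limits preserve them. For convexity in $q$, recall that $N=\tilde H$ for small $\xi$ away from $S$. This gives the stated properties.

The convergence is metrizable, since it amounts to that of the numbers $\int_{t_0}^tK(\tau,\xi)d\tau$ and $\psi(y)$ for rational $t,\xi,y$. The set of cluster points is therefore closed, hence compact. Invariance follows on replacing $\varepsilon_\nu$ by $\varepsilon_\nu/\lambda$. □

We next describe the contribution of a switching time $s\in S$. By $\mathbf H_2$ the limits

$$a_j^\pm=\lim_{t\to s\pm}\frac{(H_0-H_j)(t,\bar z(t))}{|t-s|},\qquad b_j^\pm=\lim_{t\to s\pm}\nabla(H_j-H_0)(t,\bar z(t))$$

exist. On each side one pair $(a_j^\pm,b_j^\pm)$ is zero and the other $a_j^\pm$ are positive, so $|b_j^\pm|\le Ca_j^\pm$. Put

$$K_s(\tau,\xi)=\max_j\big(\langle b_j^\pm,\xi\rangle-a_j^\pm|\tau|\big)\qquad\text{for }\pm\tau>0 .$$

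If $s$ is $t_0$ or $T$, put $K_s=0$ on the missing side. The function $K_s$ is nonnegative, convex in $\xi$, and positively homogeneous of degree one in $(\tau,\xi)$. It vanishes for $|\tau|\ge C|\xi|$.

Let $I$ be obtained from $[t_0,T]$ by replacing each $s\in S$ by a copy $I_s$ of $[-\infty,+\infty]$, called a *layer*. The rest of $I$ is its *regular part*. Topologically $I$ is a compact interval, whose ends we denote by $\alpha$ and $\omega$. Each piece carries Lebesgue measure, and we fix a positive function $\gamma\in L^1(I)$. An *arc* is a primitive of a function in $L^1(I)$.

An *instant* $\theta$ is either a time $t\notin S$, or a pair $(t,\sigma)$ with $t\in S$ and $\sigma\in[0,1]$. Let $\chi_\theta:I\to[0,1]$ equal $0$ before $t$, $1$ after $t$, and $\sigma$ on $I_t$ if $t\in S$. Ordered by increasing $t$ and decreasing $\sigma$, the instants form a compact interval. We have $\chi=1$ a.e. at the first instant $\theta_0$, and $\chi=0$ a.e. at the last one. If $\theta_\nu\to\theta$, then $\chi_{\theta_\nu}\to\chi_\theta$ a.e.

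**Definition 2.3** *An* accessory problem at $\theta$ *is a pair $(G,\psi)$, where $(K,\psi)$ is tangent, $G=\chi_\theta K$ on the regular part, and $G=\chi_\theta K_s$ on $I_s$. A* Jacobi field *of this problem is an arc $\xi=(w,q)$ with*

$$(-q',w')\in\partial G(\tau,\xi)\ \text{ a.e.},\qquad -q(\omega)\in\partial_+\psi(w(\omega)).$$

*Its* action *is $\psi(w(\omega))+\int_I(\langle q,w'\rangle-G(\tau,\xi))\,d\tau$.*

Here $\partial G$ is the gradient in $\xi$ on the regular part and the convex subdifferential on the layers, while $\partial_+$ is the superdifferential.

**Definition 2.4 (Conjugate Point)** *An instant $\theta$ is a* conjugate point *if some accessory problem at $\theta$ has a Jacobi field with $w(\alpha)=0$, $w\not\equiv0$ and nonpositive action.*

Jacobi fields are constant where $\chi_\theta=0$. So for $\theta=t\notin S$ the condition $w(\alpha)=0$ means $w(t)=0$.

**Proposition 2.5** *A Jacobi field $\xi$ that vanishes at one point of $I$ vanishes identically. If $K(t,\cdot)$ and $\psi$ are positively homogeneous of degree two, the action of every Jacobi field equals $-\frac12\langle q(\alpha),w(\alpha)\rangle$.*

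**Proof —** Write $\zeta=(-q',w')$, so that $\langle\zeta,\xi'\rangle=0$. Consider one half of a layer on which $\chi_\theta=\sigma$, and drop the signs $\pm$. The function $e(\tau)=G(\tau,\xi(\tau))$ is Lipschitz and vanishes for large $|\tau|$.

For almost every $\tau$ we have $\zeta=\sigma\sum\beta_jb_j$, with convex weights $\beta_j$ on the active indices. For each active $j$, the nonnegative function $e-\sigma(\langle b_j,\xi\rangle-a_j|\cdot|)$ vanishes at $\tau$, so its derivative there is zero. Averaging, with $\bar a=\sigma\sum\beta_ja_j$, we get

$$e'=-\bar a\,\mathrm{sgn}\,\tau,\qquad e=\langle\zeta,\xi\rangle-\bar a|\tau|,\qquad|\xi'|\le C\bar a. \tag{6}$$

Thus $\int_{I_s}|\xi'|\le C(e(0-)+e(0+))\le C|\xi(0)|$. Also, $\xi$ is locally constant where $C|\xi|<|\tau|$. A zero of $\xi$ in $I_s$ therefore propagates to $\tau=0$, and then to all of $I_s$. On the regular part $|\xi'|\le k|\xi|$. This proves the first claim.

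By (6), $(\tau e)'=2e-\langle\zeta,\xi\rangle$. Hence $\int G=\frac12\int\langle\zeta,\xi\rangle$ on each layer. Under homogeneity, Euler's identity gives the same on the regular part, and also $2\psi(w(\omega))=-\langle q(\omega),w(\omega)\rangle$. The action is then $\psi(w(\omega))+\frac12\int_I\langle q,w\rangle'$, which has the stated value. □

**Remark —** Suppose that $\varepsilon^{-2}N(t,\varepsilon\xi)$ and $\varepsilon^{-2}\tilde\varphi(\varepsilon y)$ converge as $\varepsilon\to0+$, for almost all $t$ and all $\xi,y$. The tangent pair is then unique and homogeneous, and the condition on the action is automatic. For $S=\emptyset$ and $\varphi\in C^{1,1}$ we recover (2).

If moreover $H(t,\cdot,\cdot)$ and $\varphi$ are $C^2$, then (2) is the linearized characteristic system. The latest conjugate point is then the blow-up time $t_c$ of (1).

To an accessory problem we associate the Lagrangian $\Lambda(\tau,w,v)=\sup_q(\langle q,v\rangle-G(\tau,w,q))$ and the functional

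$$J(w)=\psi(w(\omega))+\int_I\Lambda(\tau,w,w')\,d\tau=\psi(w(\omega))+\sup_{q\in L^\infty}\int_I\big(\langle q,w'\rangle-G(\tau,w,q)\big)d\tau. \tag{7}$$

The second equality follows by monotone convergence, using a countable dense set of values of $q$. Three facts will be used repeatedly.

- Taking $q=0$ gives $J(w)\ge-C\|w\|^2$.
- The action of a Jacobi field $(w,q)$ equals $J(w)$, by convexity of $G$ in $q$.
- *Rescaling.* Apply (5), and replace $w$ by $\lambda w$ on the regular part and by $\lambda w(\cdot/\lambda)$ on the layers. The instant is unchanged, $\|w\|$ and $w(\alpha)$ are multiplied by $\lambda$, and $J(w)$ by $\lambda^2$.

The role of $-\frac12\langle P(t)y,y\rangle$ is played by the *Riccati function*

$$\rho(\theta,y)=\inf\{J(w)\mid J\text{ comes from an accessory problem at }\theta,\ w(\alpha)=y\}.$$

Call $\theta$ *positive* if $J(w)>0$ for all accessory problems at $\theta$ and all arcs $w\not\equiv0$ with $w(\alpha)=0$.

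**Theorem 2.6** *Under $\mathbf H_1$)–$\mathbf H_3$) the following statements are equivalent:*

*a) There is no conjugate point.*

*b) For some $C$, $\rho(\theta,y)\ge-C|y|^2$ for all $\theta$ and $y$.*

*c) For some $C$, $\rho(\theta_0,y)\ge-C|y|^2$ for all $y$.*

*d) The instant $\theta_0$ is positive.*

*e) For all accessory problems at $\theta_0$ and all arcs with $w(\alpha)=0$, we have $J(w)\ge0$, with strict inequality if $w(\omega)\ne0$.*

Three lemmas are needed. Let $G$ belong to an accessory problem. Let $G_\nu(\tau,\xi)$ be measurable in $\tau$ and continuous in $\xi$ on balls whose radii tend to infinity. We write $G_\nu\to G$ if:

- for each $R$ and large $\nu$, $\max_{|\xi|\le R}|G_\nu(\cdot,\xi)|\le\mu_R+e_{\nu,R}$, where $\mu_R\in L^1(I)$ and $e_{\nu,R}\to0$ in $L^1(I)$;
- $\int_IG_\nu(\tau,\xi_\nu)\to\int_IG(\tau,\xi)$ whenever $\xi_\nu\to\xi$ in $L^\infty(I)$.

Any sequence of accessory problems, at instants $\theta_\nu$, has a subsequence with $\theta_\nu\to\theta$, $G_\nu\to G$ and $\psi_\nu\to\psi$, where $(G,\psi)$ is an accessory problem at $\theta$. This follows from Lemma 2.2, on approximating $\xi$ uniformly by simple functions.

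**Lemma 2.7** *Let $G_\nu\to G$, $\|w_\nu\|\le M$, $v_\nu\in L^1(I)$, $R_\nu\to\infty$ and $\sup c_\nu<\infty$. Suppose that*

$$\int_I\big(\langle q,v_\nu\rangle-G_\nu(\tau,w_\nu,q)\big)\le c_\nu\qquad\text{whenever }\|q\|\le R_\nu .$$

*Then $(v_\nu)$ is relatively weakly compact in $L^1$. If the $w_\nu$ are arcs with $w_\nu'=v_\nu$, a subsequence converges uniformly to an arc $w$ with $\int_I\Lambda(\tau,w,w')\le\liminf c_\nu$.*

**Proof —** Take $q=Rv_\nu/|v_\nu|$ on a measurable set $A$, with $q=0$ where $v_\nu=0$ and outside $A$. As $\nu\to\infty$, uniformly in $A$,

$$R\int_A|v_\nu|\le c_\nu+\int_I\mu_M+\int_A\mu_{M+R}+o(1).$$

The choice $A=I$ bounds $v_\nu$ in $L^1$. Taking first $R$ large and then $\int_A\gamma$ small shows that $v_\nu/\gamma$ is uniformly integrable for the finite measure $\gamma\,d\tau$. The theorems of Dunford-Pettis and Ascoli give the compactness. Finally pass to the limit for each fixed $q$ and use (7). □

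Let $\kappa=k$ on the regular part and $\kappa=0$ on the layers.

**Lemma 2.8** *Let $G_\nu\to G$, with $G_\nu+\frac\kappa2|\xi|^2$ convex in $\xi$. Let $\xi_\nu$ be bounded in $L^\infty$ and let $\zeta_\nu\in\partial G_\nu(\tau,\xi_\nu)$ be measurable. Then $(\zeta_\nu)$ is relatively weakly compact in $L^1$. If $\xi_\nu\to\xi$ in $L^\infty$, each weak cluster point $\zeta$ satisfies $\zeta\in\partial G(\tau,\xi)$ a.e.*

*Consequently, a bounded sequence of Jacobi fields of accessory problems has a subsequence converging uniformly to a Jacobi field of an accessory problem, and the actions converge.*

**Proof —** We have

$$G_\nu(\tau,\xi_\nu+\eta)\ge G_\nu(\tau,\xi_\nu)+\langle\zeta_\nu,\eta\rangle-\tfrac\kappa2|\eta|^2 .$$

Unit vectors $\eta$ give $|\zeta_\nu|\le2\mu_R+2e_{\nu,R}+\kappa$ for a fixed $R$, whence the compactness. Now integrate the inequality over any measurable set and pass to the limit, for each rational $\eta$. This gives the inclusion.

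The terminal condition passes to the limit because the $\psi_\nu$ are uniformly semiconcave. The actions converge because $\xi_\nu$ converges uniformly and $w_\nu'$ weakly. □

**Lemma 2.9** *Let $J(w)<\infty$, and let $w$ minimize $J$ among arcs with the same initial point. Then there is $q$ such that $(w,q)$ is a Jacobi field. One can bound $\|q\|$ in terms of upper bounds for $\|w\|$ and $J(w)$, uniformly over accessory problems.*

*If $w$ minimizes $J(y)+M|y(\alpha)|^2$ among all arcs $y$, where $M\geq0$, one can require $q(\alpha)=2Mw(\alpha)$.*

**Proof —** *Regularization.* By semiconcavity there is a quadratic function $\hat\psi\ge\psi$, with Hessian $2C\,\mathrm{Id}$, which touches $\psi$ at $w(\omega)$. Define $G_\nu$ in two steps. On the layers, convolve $G$ in $\xi$ with an even nonnegative mollifier of radius $1/\nu$. Then add $\gamma|q|^2/\nu$ on all of $I$. We have $G_\nu\ge G$ by Jensen's inequality, and $G_\nu\to G$. Set

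$$\Lambda_\nu(\tau,y,v)=\max_{|q|\le\nu}\big(\langle q,v\rangle-G_\nu(\tau,y,q)\big)\le\Lambda(\tau,y,v).$$

The maximizer $\pi$ is unique. So $\Lambda_\nu$ is $C^1$ in $(y,v)$, with gradient $(-\nabla_wG_\nu(\tau,y,\pi),\pi)$. Consider

$$J_\nu(y)=\hat\psi(y(\omega))+\int_I\big(\Lambda_\nu(\tau,y,y')+\gamma|y-w|^2\big)$$

on the arcs with $y(\alpha)=w(\alpha)$ and $\|y-w\|\le1$. This set is complete for the norm $|y(\alpha)|+\|y'\|_{L^1}$, and $J_\nu$ is continuous and bounded below on it.

Ekeland's variational principle gives $y_\nu$ with $J_\nu(y_\nu)\le J_\nu(w)\le J(w)$, which minimizes $J_\nu$ plus $1/\nu$ times the distance to $y_\nu$. By Lemma 2.7 the sequence $y_\nu$ is relatively compact for uniform convergence. Each cluster point $y$ satisfies $J(y)+\int\gamma|y-w|^2\le J(w)$, hence equals $w$. Thus $y_\nu\to w$, and the constraint $\|y-w\|\le1$ is eventually inactive.

*Euler equation.* Let $\pi_\nu(\tau)$ be the maximizer along $y_\nu$. Define an arc $q_\nu$ by

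$$q_\nu'=-\nabla_wG_\nu(\tau,y_\nu,\pi_\nu)+2\gamma(y_\nu-w),\qquad q_\nu(\omega)=-\nabla\hat\psi(y_\nu(\omega)).$$

By dominated convergence and integration by parts, the derivative of $J_\nu$ at $y_\nu$ in the direction $\eta$ is

$$\int_I\langle\pi_\nu-q_\nu,\eta'\rangle-\langle q_\nu(\alpha),\eta(\alpha)\rangle. \tag{8}$$

Hence $|\pi_\nu-q_\nu|\le1/\nu$ a.e.

*Bound on $q_\nu$.* On the regular part, $|\nabla_wG_\nu|\le k(|y_\nu|+|\pi_\nu|)$. On a layer, convexity gives for every unit vector $\eta$

$$\langle\nabla_wG_\nu,\eta\rangle\le G_\nu(\tau,y_\nu+\eta,0)+\langle\nabla_qG_\nu,\pi_\nu\rangle-G_\nu(\tau,y_\nu,\pi_\nu)\le G_\nu(\tau,y_\nu+\eta,0)+\Lambda_\nu(\tau,y_\nu,y_\nu').$$

The last step uses $\langle y_\nu'-\nabla_qG_\nu,\pi_\nu\rangle\ge0$, which holds at a maximizer over a ball centered at $0$.

The function $\Lambda_\nu(\tau,y_\nu,y_\nu')$ is bounded in $L^1$, because it is at least $-G_\nu(\tau,y_\nu,0)$ and $J_\nu(y_\nu)\le J(w)$. Gronwall's lemma now bounds $\|q_\nu\|$ as claimed.

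*Passage to the limit.* For large $\nu$ we thus have $|\pi_\nu|<\nu$, and so $y_\nu'=\nabla_qG_\nu(\tau,y_\nu,\pi_\nu)$. Apply Lemma 2.8 to $\xi_\nu=(y_\nu,\pi_\nu)$. Its first assertion gives a uniformly convergent subsequence of $q_\nu$. Its second shows that the limit $(w,q)$ is a Jacobi field.

For the last claim, add $M|y(\alpha)|^2$ to $J_\nu$ and leave $y(\alpha)$ free. Then (8) also gives $|q_\nu(\alpha)-2My_\nu(\alpha)|\le1/\nu$. □

**Proof of Theorem 2.6 —** We first deduce b) and d) from a).

*Step 1. The instants that are not positive form a closed set.* Take a convergent sequence of them, with arcs $w_\nu\not\equiv0$ such that $w_\nu(\alpha)=0$ and $J_\nu(w_\nu)\le0$. Rescale to $\|w_\nu\|=1$. Lemma 2.7 gives an arc of the same kind at the limit instant. Note also that the last instant is positive, since there $J$ is finite only on constant arcs.

*Step 2. At a positive instant, $J$ attains its infimum over the arcs with a given initial point, if this infimum is less than $+\infty$.* By Lemma 2.7 it suffices to show that minimizing sequences are bounded. If the norms tend to infinity, rescale to norm one. A limit $w$ satisfies $w(\alpha)=0$, $\|w\|=1$ and $J(w)\le0$ for an accessory problem at the same instant. This contradicts positivity.

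*Step 3. There is $C$ such that*

$$J(w)\ge-C|w(\alpha)|^2\quad\text{for all arcs }w, \tag{9}$$

*for all accessory problems at positive instants.* Otherwise $J_\nu(w_\nu)<-\nu|w_\nu(\alpha)|^2$ for a sequence of such problems. By Step 2 and rescaling, we may assume that $w_\nu$ is a minimizer for its initial point and that $\|w_\nu\|=1$.

Since $J_\nu(w_\nu)\ge-C$, we get $w_\nu(\alpha)\to0$. Lemma 2.9 gives bounded Jacobi fields $(w_\nu,q_\nu)$, and their actions are negative. By Lemma 2.8 their limit produces a conjugate point, contrary to a).

*Step 4. Every instant is positive.* Otherwise, by Step 1, there is a latest instant $\theta^*$ that is not positive, and it is not the last instant. We show that (9) holds at $\theta^*$. Fix an accessory problem there and an arc with $J(w)<\infty$.

Suppose first that $\theta^*$ is $t\notin S$ or $(t,0)$. Then $w$ is constant before $t$. For $t'>t$ close to $t$, replace $w$ by the constant $w(t')$ before $t'$. Inequality (9) at $t'$ gives $J(w)-\int_t^{t'}\Lambda\ge-C|w(t')|^2$. Let $t'\to t$.

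Suppose next that $\theta^*=(s,\sigma)$ with $\sigma>0$. For $0<\delta<1$ use the later instant $(s,\delta\sigma)$, and replace $w$ by $w(\delta\,\cdot)$ on $I_s$. By homogeneity of $K_s$, the contribution of $I_s$ becomes

$$\int_{I_s}\delta\,\Lambda\big(\tau,w(\delta\tau),w'(\delta\tau)\big)d\tau=\frac1\delta\int_{I_s}\Lambda(\tau,\delta w,w')\,d\tau .$$

On a layer $\Lambda$ is concave in $w$, since $G$ is jointly convex in $(w,q)$. Writing $w$ as a convex combination of $\delta w$ and $2w$, we obtain

$$\Lambda(\tau,\delta w,w')\le(2-\delta)\Lambda(\tau,w,w')+(1-\delta)G(\tau,2w,0).$$

Apply (9) at $(s,\delta\sigma)$ and let $\delta\to1$.

So (9) holds at $\theta^*$. As $\theta^*$ is not positive, some $w\not\equiv0$ with $w(\alpha)=0$ is a minimizer with $J(w)=0$. By Lemma 2.9, $\theta^*$ is conjugate, a contradiction. Steps 3 and 4 give b) and d).

The implications b) ⇒ c) and d) ⇒ e) are immediate.

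Assume c) or e), and let $w(\alpha)=0$ and $J(w)\le0$ at $\theta_0$. Under c), $w$ minimizes $J(y)+C|y(\alpha)|^2$, so Lemma 2.9 gives a Jacobi field $(w,q)$ vanishing at $\alpha$. Under e), $w$ is a minimizer with $w(\omega)=0$. Since $\partial_+\psi(0)=\{0\}$, its Jacobi field vanishes at $\omega$. In both cases $w\equiv0$ by Proposition 2.5, which proves d).

Finally, let $(w,q)$ be as in Definition 2.4 at an instant $\theta$. Keep the tangent pair and replace $\theta$ by $\theta_0$. Where $\chi_\theta=0$ we have $w=0$, and $\Lambda(\tau,0,0)=-\min_qG(\tau,0,q)=0$. Elsewhere $G$ does not decrease, since $K_s\ge0$. So $J(w)\le0$ at $\theta_0$, and d) implies a). □

## 3 Bolza Optimal Control Problem

Let $U$ be a complete separable metric space. Let $f$ and $L$ be measurable in $t$ and continuous in $(x,u)$. A *pair* $(x,u)$ consists of a measurable control and a corresponding trajectory on $[t_0,T]$ along which $L$ is integrable. It is *admissible* if $x(t_0)=x_0$.

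We fix an admissible pair $(\bar x,\bar u)$ and an absolutely continuous $\bar p$ with

$$H(t,\bar x,\bar p)=\langle\bar p,\bar x'\rangle-L(t,\bar x,\bar u)\quad\text{a.e.}$$

For any pair, put

$$E(x,u)=\Phi(x,u)-\Phi(\bar x,\bar u)+\langle\bar p(t_0),x(t_0)-x_0\rangle .$$

For admissible pairs this is the increment of the cost. The necessary conditions use one more hypothesis.

**H₄)** For almost every $t$ and all $u\in U$, on the ball of radius $r$ around $\bar x(t)$, the map $f(t,\cdot,u)$ is $k(t)$-Lipschitz and $L(t,\cdot,u)-\langle\bar p(t),f(t,\cdot,u)\rangle-\frac{k(t)}2|\cdot|^2$ is concave.

**Theorem 3.1 (Jacobi Criterion)** *Assume $\mathbf H_1$)–$\mathbf H_3$), and consider the following statements.*

*i) There is no conjugate point.*

*ii) For some $C$, $\rho(\theta,y)\ge-C|y|^2$ for all $\theta$ and $y$.*

*iii) For some $c,\delta>0$, every admissible pair with $\|x-\bar x\|<\delta$ satisfies*

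$$\Phi(x,u)\ge\Phi(\bar x,\bar u)+c\min\{1,\|x'-\bar x'\|_{L^1}^2\}.$$

*iv) For some $c,\delta>0$, every admissible pair with $\|x'-\bar x'\|_{L^1}<\delta$ satisfies*

$$\Phi(x,u)\ge\Phi(\bar x,\bar u)+c|x(T)-\bar x(T)|^2 .$$

*v) For some $C,\delta>0$, every pair with $\|x-\bar x\|<\delta$ satisfies $E(x,u)\ge-C|x(t_0)-x_0|^2$.*

*Then i) and ii) are equivalent and imply iii), iv) and v). If $\mathbf H_4$) also holds, all five statements are equivalent.*

The next theorem concerns minima without any growth.

**Theorem 3.2** *Assume $\mathbf H_1$)–$\mathbf H_4$), and let $(\bar x,\bar u)$ be a weak local minimum. Let $(w,q)$ be a Jacobi field as in Definition 2.4. Then its action is zero, and $w$ is the first component of a nowhere vanishing Jacobi field $(w,\hat q)$ of an accessory problem at $\theta_0$.*

*In particular, suppose that $\liminf_{q\to0}\tilde H(t,0,q)/|q|^2>0$ for all $t$ in a subset of $[t_0,t_1]$ of positive measure. Then no conjugate point lies at a time $t\ge t_1$.*

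For $C^2$ data the last condition only asks that $H_{pp}$ be positive definite along the extremal on a set of positive measure before $t_1$.

The proofs compare (P) with its accessory problems. Put $y=x-\bar x$ and

$$F(t,y,u)=f(t,\bar x+y,u)-\bar x',\qquad \ell(t,y,u)=L(t,\bar x+y,u)-L(t,\bar x,\bar u)-\langle\bar p,F(t,y,u)\rangle-\langle\bar p',y\rangle .$$

Integration by parts and the definition of $H$ give

$$E(x,u)=\tilde\varphi(y(T))+\int_{t_0}^T\ell(t,y,u)\,dt,\qquad \sup_{u\in U}\big(\langle q,F\rangle-\ell\big)=\tilde H(t,y,q). \tag{10}$$

By (4), $E\ge\tilde\varphi(y(T))-C\|y\|^2$ when $\|y\|$ is small.

For small $\varepsilon$ define a continuous nondecreasing surjection $h_\varepsilon:I\to[t_0,T]$ as follows.

- On $I_s$, $h_\varepsilon(\tau)$ is the point of $[s-\sqrt\varepsilon,s+\sqrt\varepsilon]\cap[t_0,T]$ nearest to $s+\varepsilon\tau$.
- On each interval of the regular part, $h_\varepsilon(t)$ is the nearest point of that interval at distance at least $\sqrt\varepsilon$ from $S$.

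All but finitely many times have a single preimage. Set

$$G_\varepsilon(\tau,\xi)=h_\varepsilon'(\tau)\,\varepsilon^{-2}\tilde H(h_\varepsilon(\tau),\varepsilon\xi),$$

such products being zero where $h_\varepsilon'=0$.

**Lemma 3.3** *If $\varepsilon_\nu$ defines a tangent pair, then $G_{\varepsilon_\nu}\to G$, where $(G,\psi)$ is the corresponding accessory problem at $\theta_0$.*

*Suppose in addition that pairs $(\bar x+y_\nu,u_\nu)$ satisfy $\|y_\nu\|\le M\varepsilon_\nu$ and $E_\nu\le M\varepsilon_\nu^2$. Then a subsequence of $\varepsilon_\nu^{-1}y_\nu\circ h_{\varepsilon_\nu}$ converges uniformly to an arc $w$ with $J(w)\le\liminf\varepsilon_\nu^{-2}E_\nu$.*

**Proof —** Let $|\xi|\le R$ and let $\varepsilon$ be small. By (3), on the regular part $G_\varepsilon$ equals $\varepsilon^{-2}N(t,\varepsilon\xi)$ where $\mathrm{dist}(t,S)>\sqrt\varepsilon$, and zero elsewhere.

On $I_s$, where $h'_\varepsilon\neq0$, it equals $\varepsilon^{-1}(N+D)(s+\varepsilon\tau,\varepsilon\xi)$. The supremum over $\xi$ of the modulus of the first term has integral at most $R^2\int_{|t-s|\le\sqrt\varepsilon}k$, which tends to $0$. The second term vanishes for $|\tau|\ge CR$ by (3). For bounded $\tau$ it converges uniformly to $K_s$, by first order expansion of the $H_j$. Hence $G_{\varepsilon_\nu}\to G$.

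By (10) and a change of variable, Lemma 2.7 applies with $c_\nu=\varepsilon_\nu^{-2}\int\ell(t,y_\nu,u_\nu)$ and $R_\nu=\varepsilon_\nu^{-1/2}$. This gives the second claim. □

**Lemma 3.4** *Assume also $\mathbf H_4$). Let $\hat y,y$ be measurable, with $\|\hat y\|\le M\varepsilon$ and $\|y-\hat y\|\le\delta\varepsilon$, where $0<\delta\le1$ and $(M+1)\varepsilon\le r$. If $\ell(t,\hat y,u)$ is integrable, so is $\ell(t,y,u)$, and*

$$\int\ell(t,y,u)\le(1+\delta)\int\ell(t,\hat y,u)+C_M\,\delta\varepsilon^2 .$$

**Proof —** Put $y_-=\hat y-(y-\hat y)/\delta$, so that $(1+\delta)\hat y=y+\delta y_-$. Semiconcavity gives

$$\ell(t,y,u)\le(1+\delta)\ell(t,\hat y,u)-\delta\,\ell(t,y_-,u)+k\delta\varepsilon^2 .$$

Now use $-\ell(t,\cdot,u)\le\tilde H(t,\cdot,0)$ at $y_-$ and at $y$, together with (4). □

**Lemma 3.5** *Assume also $\mathbf H_4$). Let $\varepsilon_\nu$ define an accessory problem at $\theta_0$, and let $J(w)<\infty$. Along a subsequence there are pairs $(\bar x+y_\nu,u_\nu)$ with*

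$$y_\nu(t_0)=\varepsilon_\nu w(\alpha),\qquad\varepsilon_\nu^{-1}y_\nu(T)\to w(\omega),\qquad\|y_\nu'\|_{L^1}=O(\varepsilon_\nu),\qquad\limsup\varepsilon_\nu^{-2}E_\nu\le J(w).$$

**Proof —** Write $\varepsilon=\varepsilon_\nu$ and $\hat y=\varepsilon\,w\circ h_\varepsilon^{-1}$, which is defined almost everywhere. Consider the controls $u$ for which $F(t,\hat y,u)$ and $\ell(t,\hat y,u)$ are integrable. The control $\bar u$ is one of them, since $|F(t,\hat y,\bar u)|\le k|\hat y|$ and

$$-\tilde H(t,\hat y,0)\le\ell(t,\hat y,\bar u)\le k|\hat y|^2+\tilde H(t,-\hat y,0).$$

To such a control associate the following functions on $I$:

$$v=h_\varepsilon'\,\varepsilon^{-1}F(\cdot,\hat y,u)\circ h_\varepsilon,\qquad g=h_\varepsilon'\,\varepsilon^{-2}\ell(\cdot,\hat y,u)\circ h_\varepsilon .$$

Fix an integer $m$, and divide $I$ into finitely many intervals $A_i$ with $\int_{A_i}\gamma\le1/m$. The set of all vectors $(\int_{A_i}v,\int_{A_i}g)$ is convex, by Lyapunov's theorem on the range of a nonatomic vector measure.

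By (10), for $|q|\le m$ and small $\varepsilon$, the support function of this set at $(q,-1)$ is $\int_{A_i}G_\varepsilon(\tau,w,q)$. To see this, select almost maximizing values from a countable dense subset of $U$, and replace them by $\bar u$ where $|F|+|\ell|$ is large. The minimax theorem for a bi-affine function on two convex sets, one of them compact, now gives

$$\inf_u\Big(\int_{A_i}g+m\Big|\int_{A_i}(w'-v)\Big|\Big)=\max_{|q|\le m}\int_{A_i}\big(\langle q,w'\rangle-G_\varepsilon(\tau,w,q)\big).$$

Sum over $i$ and let $\nu\to\infty$ with $m$ fixed. Taking convergent subsequences of the maximizers, we see that the upper limit is at most $\int_I\Lambda(\tau,w,w')$. So there are an increasing sequence $\nu(m)$ and controls $u_m$ with

$$\int_Ig_m+m\sum_i\Big|\int_{A_i}(w'-v_m)\Big|\le\int_I\Lambda(\tau,w,w')+\frac1m. \tag{11}$$

By (4) and (10), $\int g_m$ is bounded below. Hence the sum in (11) tends to $0$. Lemma 2.7, with the fixed function $w$ and $c_m=\int g_m$, shows that $(v_m)$ is relatively weakly compact. Therefore $\max_i\int_{A_i}|v_m-w'|\to0$, and $w(\alpha)+\int_\alpha^\tau v_m\to w(\tau)$ uniformly. In the original variables,

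$$\varepsilon w(\alpha)+\int_{t_0}^tF(\cdot,\hat y,u_m)=\hat y(t)+o(\varepsilon)\quad\text{uniformly.}$$

By $\mathbf H_4$ and Gronwall's lemma, the solution of $y'=F(t,y,u_m)$, $y(t_0)=\varepsilon w(\alpha)$, exists on $[t_0,T]$ and satisfies

$$\|y-\hat y\|+\|y'-F(\cdot,\hat y,u_m)\|_{L^1}=o(\varepsilon).$$

This gives the first three claims. The last follows from (10), (11) and Lemma 3.4. □

**Proof of Theorem 3.1 —** By Theorem 2.6, both i) and ii) are equivalent to positivity of $\theta_0$. We claim that they imply, for some $c,C,\delta>0$,

$$E(x,u)+C|x(t_0)-x_0|^2\ge c\|x-\bar x\|^2\quad\text{for all pairs with }\|x-\bar x\|<\delta. \tag{12}$$

Otherwise there are pairs with $\varepsilon_\nu=\|y_\nu\|\to0$ and $E_\nu+\nu|y_\nu(t_0)|^2<\varepsilon_\nu^2/\nu$. Since $E_\nu\ge-C\varepsilon_\nu^2$, we have $\varepsilon_\nu>0$ and $y_\nu(t_0)=o(\varepsilon_\nu)$. Lemmas 2.2 and 3.3 give an arc with $\|w\|=1$, $w(\alpha)=0$ and $J(w)\le0$. This contradicts positivity. So (12) holds, and v) follows.

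Now take an admissible pair with $\|y\|<\delta\le r/2$, and put $d=\|y'\|_{L^1}$. Use $q=\varepsilon y'/|y'|$ in (10), with $q=0$ where $y'=0$. By (4) there is a constant $M$ such that

$$E\ge\varepsilon d-M\varepsilon^2\qquad\text{whenever }\|y\|\le\varepsilon\le r/2 .$$

Choose $\varepsilon=\min\{d/(2M),r/2\}$. If $\|y\|\le\varepsilon$, then $E\ge\varepsilon d/2$. If not, then $\|y\|>d/(2M)$ and (12) applies. This proves iii), which implies iv).

Assume finally $\mathbf H_4$. By Lemma 3.5, statement iv) gives $J(w)\ge c|w(\omega)|^2$ at $\theta_0$ whenever $w(\alpha)=0$. Likewise v) gives $J(w)\ge-C|w(\alpha)|^2$ for all arcs. So e), respectively c), of Theorem 2.6 holds. □

**Proof of Theorem 3.2 —** By Lemma 3.5, at $\theta_0$ we have $J\ge0$ on arcs starting at $0$. By the end of the proof of Theorem 2.6, the value $J(w)$ at $\theta_0$ is at most the action of $(w,q)$. Both are therefore zero, and $w$ is a minimizer at $\theta_0$. Lemma 2.9 gives $\hat q$, and $(w,\hat q)$ never vanishes by Proposition 2.5.

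Before the time of the conjugate point we have $w=0$. Hence $\hat q\ne0$ there, and $K_q(t,0,\hat q)=0$ a.e. By convexity, $K(t,0,\hat q)=0$ a.e. there.

Under the additional assumption, Fatou's lemma gives $K(t,0,q)\ge c(t)|q|^2$ for all $q$, with $c(t)>0$ on a subset of $[t_0,t_1]$ of positive measure. This excludes a conjugate point at a time $t\ge t_1$. □

End point constraints can be reached by penalization, a device also used in [2]. Let $\varphi$ take values in $\mathbf R\cup\{+\infty\}$ and be finite at $\bar x(T)$. In place of $\mathbf H_3$ assume only that $\tilde\varphi(y)\ge-C_0|y|^2$ for $|y|\le r$. For $M\ge2C_0$ set

$$\tilde\varphi_M(y)=\inf_{|\eta|\le r}\big(\tilde\varphi(\eta)+M|y-\eta|^2\big).$$

This function is semiconcave, vanishes at $0$, and is at least $-2C_0|y|^2$. So it satisfies $\mathbf H_3$.

**Corollary 3.6** *For such a $\varphi$, assume $\mathbf H_1$), $\mathbf H_2$) and $\mathbf H_4$). Then (12) holds for some $c,C,\delta>0$ if and only if, for some $M\geq 2C_0$, there is no conjugate point when $\tilde\varphi$ is replaced by $\tilde\varphi_M$.*

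**Proof —** Sufficiency follows from (12) for $\tilde\varphi_M$, since $\tilde\varphi_M\le\tilde\varphi$ near $0$.

Conversely, suppose that every $M$ gives a conjugate point, so that iv) fails for every $M$. Letting $M\to\infty$, we find admissible pairs with $0<\varepsilon_M=\|y_M\|\to0$, and points $\eta_M$, such that

$$\int\ell(t,y_M,u_M)+\tilde\varphi(\eta_M)+M|y_M(T)-\eta_M|^2<\varepsilon_M^2/M .$$

The lower bounds on $\int\ell$ and $\tilde\varphi$ give $y_M(T)-\eta_M=o(\varepsilon_M)$, and then $\int\ell=O(\varepsilon_M^2)$.

Solve $y'=F(t,y,u_M)$ backward from $y(T)=\eta_M$. Then $\|y-y_M\|=o(\varepsilon_M)$, and Lemma 3.4 gives $E\le o(\varepsilon_M^2)$ for the new pair. This contradicts (12). □

**Example 1 —** Let $f=f_0(x)+B(x)u$ and $L=l(x)+\frac12|u|^2$, with $f_0,B,l,\varphi$ of class $C^2$ and $U\subset\mathbf R^m$ closed and convex. Then

$$H=\langle p,f_0\rangle-l+\tfrac12|B^*p|^2-\tfrac12\,\mathrm{dist}^2(B^*p,U).$$

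The projection onto $U$ is Lipschitz, so $\mathbf H_1$–$\mathbf H_3$ hold along every characteristic, with $S=\emptyset$. Hypothesis $\mathbf H_4$ holds once $U$ is intersected with a large ball. This does not change $H$ near the characteristic, and it only weakens iv) and v).

Statements i)–v) are therefore equivalent along every extremal of such a problem. If $U$ is a polyhedron, the projection is directionally differentiable, and the conjugate points are given by the single piecewise linear system (2).

**Example 2 —** Quadratic verification functions cannot replace $\rho$. Take $x'=u\in[0,\infty)^n$, $L=\frac12|u|^2$ and $\bar z=0$. Let $\varphi\in C^2$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\varphi''(0)=Q$. Here $K=\frac12|q_+|^2$, and $t$ is conjugate exactly when

$$v=(T-t)(-Qv)_+\quad\text{for some }v\ne0 .$$

For $n=1$ and $Q=-1$ this gives $t=T-1$. For $n=2$ and $Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ there is no conjugate point on any interval.

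In the latter case, suppose that $-\frac12\langle P(t)y,y\rangle$ is a local verification function, with $P$ symmetric and absolutely continuous. Then $P(T)\ge-Q$ and $\langle P'y,y\rangle+|(Py)_+|^2\le0$. Add these differential inequalities for $y$ and $-y$, where $y=(1,-1)/\sqrt2$. The function $\pi=\langle Py,y\rangle$ then satisfies $\pi'\le-\pi^2/2$ and $\pi(T)\ge1$. This is impossible if $T-t_0\ge2$.

**Example 3 —** The condition on the action cannot be dropped from Definition 2.4. On $[0,1]$ take $x'=u\in\mathbf R$, $L=u^2/2$, $\bar z=0$, and the $C^{1,1}$ cost

$$\varphi(x)=x^2\big(\tfrac32+\sin(4\log|x|)\big).$$

Since $\varphi\ge0$, statement iii) holds. The sequence $\varepsilon_\nu=e^{-\pi\nu/2}$ gives $\psi=\varphi$, with Jacobi fields $w(t)=v+(1-t)\varphi'(v)$. The ratio $\varphi'(v)/v$ ranges over $[3-\sqrt{20},3+\sqrt{20}]$, which contains $-1$. So a nonzero Jacobi field has $w(0)=0$.

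## 4 Second Order Expansion of the Value Function

Suppose that there is no conjugate point, and take $\delta$ as in (12). Let $V_\delta(\eta)$ be the infimum of $\Phi$ over the pairs with $x(t_0)=\eta$ and $\|x-\bar x\|<\delta$.

**Theorem 4.1** *Assume $\mathbf H_1$)–$\mathbf H_4$) and that there is no conjugate point. Then $\rho(\theta_0,y)$ is finite for every $y$, and*

$$\liminf_{\varepsilon\to0+}\frac{V_\delta(x_0+\varepsilon y)-V_\delta(x_0)+\varepsilon\langle\bar p(t_0),y\rangle}{\varepsilon^2}=\rho(\theta_0,y).$$

*If the tangent pair is unique, the lower limit is a limit.*

**Proof —** Theorem 2.6 gives $\rho>-\infty$. The arc starting at $y$ which solves $w'=K_q(t,w,0)$ on the regular part and is constant on the layers has $J(w)<\infty$. So $\rho$ is finite.

By (12), $V_\delta(x_0)=\Phi(\bar x,\bar u)$. The numerator above is therefore the infimum of $E$ over the pairs starting at $x_0+\varepsilon y$ with $\|x-\bar x\|<\delta$. Lemma 3.5 gives the inequality $\le$.

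Conversely, take a sequence $\varepsilon_\nu$ realizing the lower limit, and pairs that are optimal up to $o(\varepsilon_\nu^2)$. By (12) they satisfy $\|x_\nu-\bar x\|=O(\varepsilon_\nu)$. Lemmas 2.2 and 3.3 give the inequality $\ge$.

If the tangent pair is unique, Lemma 3.5 applies to every sequence $\varepsilon_\nu\to0+$. The upper limit is then at most $\rho(\theta_0,y)$ as well. □

For smooth Hamiltonians, proximal subgradients of the value function are known to exclude conjugate points [6, 7]. The same holds here.

**Corollary 4.2** *Assume $\mathbf H_1$)–$\mathbf H_4$), and let $(\bar x,\bar u)$ be optimal. Suppose that for small $y$*

$$V(t_0,x_0+y)\ge V(t_0,x_0)-\langle\bar p(t_0),y\rangle-C|y|^2 .$$

*Then there is no conjugate point, and the growth condition iii) of Theorem 3.1 holds.*

**Proof —** Every pair satisfies $\Phi(x,u)\ge V(t_0,x(t_0))$, with equality for $(\bar x,\bar u)$. This gives statement v) of Theorem 3.1. □
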